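# The Optimal Sample Size for Thresholded Correlation Screening with Equal Coefficients: Gaussian Designs versus Bloom Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for marginal correlation screening give sample sizes that suffice for a given design matrix. This paper determines the smallest sample size that any design can achieve in the following model. Each of $p$ variables is active independently with probability $k/p$, where $k=p^{\theta+o(1)}$ and $0<\theta<1$, and all active coefficients are equal. The correlations are compared with fixed thresholds. All active variables must survive with probability tending to one, and at most $d$ inactive variables may survive on average, where $1\le d=o(p)$. First, we prove that every design, at every noise level, needs
$$n\ge(1-o(1))\,k\,\min\Big\{2\big(\sqrt{\log(p/d)}+\sqrt{\log k}\big)^2,\ \kappa\log(p/d)\Big\}$$
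samples, where $\kappa=6.1765\ldots$ is explicit. Second, we show that the bound is attained when the noise is negligible: Gaussian designs attain the first term, and the sparse binary designs of Bloom filters attain the second. Gaussian designs are therefore optimal until $\log k/\log(p/d)$ reaches $0.5735\ldots$, after which they lose a factor that can be arbitrarily large. Third, we prove the same sharp bound for the rule that keeps the $d$ largest correlations, provided $d\ge\max\{2k,p/k\}$, the worst-case coherence is $o(1)$, and the mean-square coherence is $o(1/k)$.

## I. Introduction

Consider the linear model $y=X\beta+\text{noise}$ with $n$ samples and $p\gg n$ variables, about $k$ of which are active. Marginal correlation screening computes $X^\top y$ and discards the variables whose correlations are small. It has the *sure screening* property [2] if no active variable is lost, with probability tending to one.

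Ahmed and Bajwa [1] analyzed this procedure for arbitrary designs. They asked which designs permit sure screening, how small the screened model size $d$ can be, and how $d$ trades off against $k$. Their answers are sufficient conditions. For equal coefficients and no noise, their result for Gaussian designs requires $n>32k\log p$, however large $d$ is [1, Theorem 4]. In fact, the hypothesis of [1, Theorem 1] already places every active correlation above every inactive one, so it does not reveal what a larger $d$ buys. Here we find the exact limit to which such guarantees can be improved when the design is unrestricted and the thresholds are fixed.

### A. Relationship to Prior Work

Sure screening was introduced by Fan and Lv [2], and thresholded versions appear in [3], [4]. Guarantees for deterministic designs with random signs or supports are given in [1], [5]–[7]. For Gaussian designs, Fletcher, Rangan and Goyal [8], [9] showed that about $2k(\sqrt{\log p}+\sqrt{\log k})^2$ samples suffice for exact recovery of equal coefficients at high signal-to-noise ratio. None of these results limits what a better design could do. Information-theoretic bounds do not either, since one noiseless generic measurement determines a binary vector.

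Our sparse design is the matrix behind Bloom filters [10] and the count-min sketch [11], used here with a linear decoder. Sufficient dimensions for decoding sets from particular dense and sparse random codes are studied in [12]. Stallrich et al. [13] observed, for the lasso, that known signs can favor correlated columns.

Our lower bound uses Welch's trace inequality [14] and the positivity of entrywise powers of a Gram matrix, a standard tool for spherical codes [15]. Exponential tilting and the second moment method are also classical. To our knowledge, the optimal constant over all designs and the transition between the two optimal designs are new.

### B. Our Contributions

We work with equal coefficients, independently active variables, and polynomial sparsity.

1. Theorem 1 is a lower bound for fixed thresholds with a bound on the expected number of false positives. It assumes nothing about the design beyond unit-norm columns.
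2. Theorem 2 is the same bound for the top-$d$ rule of [1], when $d\ge p/k$ and two weak coherence conditions hold.
3. Theorems 3 and 4 give matching designs when the noise is negligible, and show where Gaussian designs fall short.

### C. Notation and Organization

We write $[[p]]=\{1,\dots,p\}$, $X_i$ for the $i$-th column of $X$, and $G=X^\top X$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Logarithms are natural, and limits are taken as $p\to\infty$. We use
$$\psi(x)=e^x-1-x,\qquad \phi(x)=\psi(x)/x^2=\int_0^1(1-t)e^{tx}\,dt .$$

Section II formulates the problem, Section III proves the lower bounds, and Section IV gives the matching designs. Section V concludes, and the appendices prove three lemmas.

## II. Problem Formulation

Let $y=X\beta+\eta$, where $X\in\mathbb R^{n\times p}$ has unit-norm columns and $\eta\sim\mathcal N(0,\sigma^2I)$ is independent of $\beta$. We scale the common coefficient to one, so the $\beta_j$ are independent Bernoulli variables with mean $q=k/p$. Let $\mathcal S=\{j:\beta_j=1\}$. This prior replaces the uniform prior on $k$-subsets used in [1, Theorem 3]. Throughout, we assume
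$$k=p^{\theta+o(1)}\ \text{ for a fixed }\theta\in(0,1),\qquad 1\le d=o(p).\tag{1}$$

> **Algorithm 1: Marginal correlation screening**
>
> Compute $w=X^\top y$ and apply one of the following rules.
>
> *Threshold rule:* return $\widehat{\mathcal S}=\{i:w_i\notin I_i\}$, where the open intervals $I_i$ may depend on $X,k,d,\sigma$ but not on $y$.
>
> *Ranking rule:* return the set $\widehat{\mathcal S}_d$ of indices of the $d$ largest $|w_i|$.

The usual threshold rule has $I_i=(-t,t)$. We also allow one-sided and column-dependent thresholds.

**Definition 1.** A threshold rule is *$d$-sure* if $\Pr(\mathcal S\subset\widehat{\mathcal S})\to1$ and $\mathbb E|\widehat{\mathcal S}\setminus\mathcal S|\le d$.

We ask two questions. (*i*) How small can $n$ be for a design that admits a $d$-sure rule? (*ii*) Which designs achieve this value? The answers involve $L=\log(p/d)$, $M=\log k$, and the constants
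$$\kappa=\Big[\max_{0<x<1}x\big(\log(1/x)-1+x\big)\Big]^{-1}=6.1765\ldots,\qquad r_*=\big(\sqrt{\kappa/2}-1\big)^2=0.5735\ldots\tag{2}$$
Define
$$n_{\rm G}=2k(\sqrt L+\sqrt M)^2,\qquad n_{\rm B}=\kappa kL,\qquad n_*=\min\{n_{\rm G},n_{\rm B}\}.$$
With $M'=\min\{M,r_*L\}$, we have $n_*=2k(\sqrt L+\sqrt{M'})^2$. By (1), $L\to\infty$, $M'=\Omega(L)$, and $qL^a\to0$ for every fixed $a$.

## III. Necessary Conditions for Sure Screening

**Theorem 1 (Threshold rules).** *Consider the model of Section II under (1), with any designs and any noise levels. If there is a $d$-sure threshold rule, then $n\ge(1-o(1))n_*$.*

For the ranking rule, we use the worst-case and mean-square coherences
$$\mu=\max_{i\ne j}|G_{ij}|,\qquad \mu_2^2=\frac1{p(p-1)}\sum_{i\ne j}G_{ij}^2 .$$

**Theorem 2 (Ranking rule).** *Consider the model of Section II under (1), with any noise levels. Suppose $d\ge p/k$, $\mu\to0$ and $k\mu_2^2\to0$. If $\Pr(\mathcal S\subset\widehat{\mathcal S}_d)\to1$, then $n\ge(1-o(1))\kappa k\log(p/d)$.*

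### A. Discussion

Both coherence conditions follow from the assumption $k\mu^2\log p=\mathcal O(1)$ of [1, Theorem 3]. The condition $d\ge p/k$ means $L\le M$, in which case $n_*=n_{\rm B}$.

The two terms of $n_*$ have the following origin. The interference $\sum_{j\ne i}G_{ij}\beta_j$ is approximately compound Poisson. Its upper tail creates false positives, and its lower tail loses active variables. The Welch bound forces its variance to be at least about $k/n$ on average, but a designer can still choose its shape. Positive jumps lengthen the upper tail and shorten the lower tail. The best choice turns out to be one of two extremes: infinitesimal jumps, or jumps so large and rare that the lower tail is cut off at zero.

Negative jumps can be better than either extreme for an individual column. Since $(G_{ij}^3)$ is positive semidefinite, they cannot dominate in every column. The main difficulty is to rule out designs that gain by mixing columns of different kinds.

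### B. Proof of Theorems 1 and 2

We show that successful screening forces almost every row of the Gram matrix to satisfy a Chernoff-type inequality, with parameters that depend on the row. The first lemma lets us add these inequalities. It is proved in Appendix A.

**Lemma 1.** *Let $0<A_2\le r_*A_1$, $N=2(\sqrt{A_1}+\sqrt{A_2})^2$ and $\gamma=\frac23(A_1-A_2)$. Call $(\lambda,\xi)\in(0,\infty)^2$ feasible if $c=1-A_1/\lambda-A_2/\xi>0$, and associate with it the function*
$$F(g)=\frac{\lambda\phi(\lambda g)+\xi\phi(-\xi g)}{c}.$$
*One can assign a number $h\in[0,4]$ to each feasible pair so that any two feasible pairs satisfy*
$$\tfrac12\big(F(g)+\tilde F(g)\big)\ge N\big(1+\gamma h\tilde h\,g\big)\qquad\text{for all }g\in\mathbb R .$$

By Markov's inequality, we can fix a realization of $\eta$ for which sure screening still holds and, in Theorem 1, $\mathbb E|\widehat{\mathcal S}\setminus\mathcal S|\le3d$. All probabilities in the rest of this section refer to $\beta$. Write
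$$w_i=\beta_i+Z_i,\qquad Z_i=X_i^\top\eta+\sum_{j\neq i}G_{ij}\beta_j,\qquad z_i=\mathbb EZ_i .$$

In Theorem 2, let $t$ be a median of the $d$-th largest $|w_i|$ and set $I_i=(-t,t)$. Then each of the events
$$\{\text{fewer than }d\text{ indices have }|w_i|>t\},\qquad\{\text{no active index has }|w_i|<t\}\tag{3}$$
has probability at least $\frac12-o(1)$. In both theorems, let $t_i$ be the right endpoint of $I_i$.

The second lemma removes atypical columns and large eigenvalues. It is proved in Appendix B.

**Lemma 2.** *There exist $\delta\to0$, a set $T\subset[[p]]$ of size $(1-o(1))p$, and a decomposition $G_{T\times T}=H+H'$ into positive semidefinite matrices with the following properties.*

1. *$HH'=0$, $\operatorname{rank}H\le n$, $|H_{ij}|\le1$, $\|H\|\le L^4/q$, and $\operatorname{tr}H'\le\delta p$.*
2. *For $i\in T$, $q\sum_jH_{ij}^2\le q\sum_jG_{ij}^2\le\delta$.*
3. *The quantity $e_i=L^4q\sum_j|H'_{ij}|H_{ij}^2$ is at most $\delta$ for all but $\delta p$ indices.*
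4. *In Theorem 1, $\Pr(Z_i\notin I_i)\le Le^{-L}$ for $i\in T$.*

Fix $\epsilon\in(0,\frac12)$. A *tilt at $i\in T$* is a function $f:[[p]]\to(-1,L^4]$ that vanishes at $i$ and outside $T$ and satisfies, for some $|\lambda|\le L/\epsilon$,
$$|f(j)-\lambda H_{ij}|\le L^4H_{ij}^2\qquad(j\in T\setminus\{i\}).\tag{4}$$
Under the law $Q_f$, the $\beta_j$ are independent with means $q(1+f(j))$. With $\chi(x)=(1+x)\log(1+x)-x$, put
$$\operatorname{cost}(f)=q\sum_j\chi(f(j)),\qquad\operatorname{shift}(f)=q\sum_jH_{ij}f(j).$$
Since $(HH')_{ii}=0$, (4) gives $|q\sum_jH'_{ij}f(j)|\le q|\lambda|+e_i$. Hence, if $e_i\le\delta$,
$$\mathbb E_{Q_f}Z_i=z_i+\operatorname{shift}(f)+o(1),\qquad\operatorname{Var}_{Q_f}Z_i\le\delta+q\sum_jG_{ij}^2|f(j)|.\tag{5}$$

The third lemma transfers events from tilted laws to the true law. It is proved in Appendix C.

**Lemma 3.** *Let $\Lambda\in\{L,M'\}$ and $\ell=(1-\epsilon/2)\Lambda$.*

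*(a) Uniformly over events $E$ and tilts $f$ of cost at most $(1-\epsilon)\Lambda$, we have $Q_f(E)\le e^\ell\Pr(E)+o(1)$.*

*(b) Suppose $\Lambda\le M$, and let $B\subset T$ have size $\Omega(p)$. For each $i\in B$, let $f_i$ be a tilt at $i$ of cost at most $(1-\epsilon)\Lambda$, and let $E_i$ be an event determined by $(\beta_j)_{j\ne i}$ with $Q_{f_i}(E_i)\ge0.9$. For large $p$, each of the following has probability at least $2/3$:*

- *$E_i$ occurs for some active $i\in B$;*
- *$E_i$ occurs for $\Omega(pe^{-\ell})$ inactive $i\in B$.*

We can now prove the two theorems.

*Proof.* Set $A_1=(1-\epsilon)L$ and $A_2=(1-\epsilon)M'$, and fix a large constant $K$.

**Step 1 (Test tilts).** For $i\in T$ with $e_i\le\delta$, define
$$\Psi_i(\lambda)=q\sum_{j\in T\setminus\{i\}:\ |H_{ij}|\le K/L}\psi(\lambda H_{ij}).$$
We use two kinds of *test tilts*.

An *exponential tilt*, with $|\lambda|\le L/\epsilon$, equals $e^{\lambda H_{ij}}-1$ on the indices in this sum and zero elsewhere. It is bounded by a constant, and the left side of (4) is $\mathcal O(L^2H_{ij}^2)$, so it is a tilt for large $p$. Its shift is $\Psi_i'(\lambda)$ and its cost is $\lambda\Psi_i'(\lambda)-\Psi_i(\lambda)$. By (5), $Z_i$ has variance $o(1)$ under it.

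A *jump tilt* is available if, for some $x\in[K,L]$ and some sign, the set $J=\{j\in T\setminus\{i\}:\pm H_{ij}>x/L\}$ has $q|J|>L/x^4$. It equals a constant $a>0$ on $J$ and zero elsewhere, with $a$ chosen to make the shift $\pm100$. Then $aq|J|\le100L/x$, so $a\le100x^3$ and (4) holds with $\lambda=0$. Since $\chi(a)\le a\log(1+a)$, the cost is at most
$$(100L/x)\log(1+100x^3),$$
which is at most $A_2$ if $K$ is large enough. By (5), $Z_i$ has variance at most $\delta+\mu(100+e_i)$ under this tilt. This is at most $101$, and it is $o(1)$ in Theorem 2.

**Step 2 (Few indices are bad).** Call $i\in T$ *bad* if $e_i>\delta$, or if some test tilt $f$ at $i$ satisfies one of
$$\text{(up)}\quad\operatorname{cost}(f)\le A_1\ \text{ and }\ Q_f(Z_i>t_i)\ge0.95,$$
$$\text{(down)}\quad\operatorname{cost}(f)\le A_2\ \text{ and }\ Q_f(Z_i<t_i-1)\ge0.95.$$
We claim that only $o(p)$ indices are bad.

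Consider Theorem 1. Lemma 3(a) and part 4 of Lemma 2 give $Q_f(Z_i\notin I_i)=o(1)$ for every tilt of cost at most $A_1$. This excludes (up). Under (down), the event $E_i=\{Z_i\in I_i,\ Z_i<t_i-1\}$ has $Q_f$-probability at least $0.9$. On this event $1+Z_i\in I_i$, so $i$ is lost if it is active. If $\Omega(p)$ indices satisfied (down) along a subsequence, Lemma 3(b) with $\Lambda=M'$ would contradict sure screening.

Consider Theorem 2, where $Z_i$ has variance $o(1)$ under every test tilt. If (down) holds and $\mathbb E_{Q_f}Z_i\ge-t-\frac12$, then $Q_f(|1+Z_i|<t)\ge0.9$. If (down) holds with a smaller mean, or if (up) holds, then $Q_f(|Z_i|>t)\ge0.9$. Suppose one of these two conclusions holds for $\Omega(p)$ indices along a subsequence, and apply Lemma 3(b) with $\Lambda=L\le M$. In the first case, some active index has $|w_i|<t$ with probability at least $2/3$. In the second case, $\Omega(de^{\epsilon L/2})$ indices have $|w_i|>t$ with probability at least $2/3$. Both contradict (3).

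**Step 3 (An inequality for each row).** Let $T'$ consist of the indices of $T$ that are not bad, and fix $i\in T'$. The zero tilt gives $-\epsilon\le t_i-z_i\le1+\epsilon$. By Chebyshev's inequality, any jump tilt would therefore satisfy (up) or (down), so none is available. Thus
$$q\,\big|\{j\ne i:|H_{ij}|>x/L\}\big|\le2L/x^4\qquad(x\ge K),$$
and integration yields
$$q\sum_{j\ne i:\ |H_{ij}|>K/L}|H_{ij}|^3\le\frac8{KL^2}.\tag{6}$$

Let $\lambda_i$ be the largest parameter in $(0,L/\epsilon]$ whose exponential tilt costs at most $A_1$. Either that cost equals $A_1$, or $\lambda_i=L/\epsilon$. Since (up) fails,
$$\frac{A_1+\Psi_i(\lambda_i)}{\lambda_i}\le\Psi_i'(\lambda_i)+\epsilon\le t_i-z_i+2\epsilon .$$
Choose a negative parameter $-\xi_i$ in the same way, with budget $A_2$. Since (down) fails,
$$\frac{A_2+\Psi_i(-\xi_i)}{\xi_i}\le-\Psi_i'(-\xi_i)+\epsilon\le1-(t_i-z_i)+2\epsilon .$$
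The two left sides sum to less than $b=1+5\epsilon$. Put $g_{ij}=H_{ij}/b$. Then $(b\lambda_i,b\xi_i)$ is feasible in Lemma 1, and its function $F_i$ satisfies
$$q\sum_{j\in T\setminus\{i\}:\ |H_{ij}|\le K/L}g_{ij}^2F_i(g_{ij})\le1.\tag{7}$$

**Step 4 (Adding the rows).** Let $\mathcal P$ be the symmetric set of pairs $i\ne j$ in $T'$ with $|H_{ij}|\le K/L$. Summing (7) and applying Lemma 1 gives
$$p\ge Nq\sum_{(i,j)\in\mathcal P}\big(g_{ij}^2+\gamma h_ih_jg_{ij}^3\big).$$
Extend the sum to $T'\times T'$. Since $N\le7L$, $\gamma\le L$ and $h_i\le4$, the diagonal changes the right side by $\mathcal O(pqL^2)=o(p)$. By (6), the other new terms change it by at most $C_0p/K$, with $C_0$ absolute.

The matrix $(g_{ij})_{i,j\in T'}$ is positive semidefinite, so $\sum h_ih_jg_{ij}^3\ge0$ by the Schur product theorem. It has rank at most $n$ and trace $(1-o(1))p/b$, so $\sum g_{ij}^2\ge(1-o(1))p^2/(b^2n)$. Since $Nk=(1-\epsilon)n_*$, we obtain
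$$1+\frac{C_0}K+o(1)\ge\frac{(1-\epsilon-o(1))\,n_*}{(1+5\epsilon)^2\,n}.$$
Letting $K\to\infty$ and $\epsilon\to0$ proves both theorems. ∎

## IV. Screening of Sparse Binary and Gaussian Design Matrices

### A. Main Results

**Theorem 3 (Bloom filter designs).** *Consider the model of Section II under (1). Suppose $\sigma^2\log p\to0$ and $n\ge(1+\epsilon)n_{\rm B}$ for a fixed $\epsilon>0$. There are designs with $\mu\to0$ and $k\mu_2^2\to0$ for which a common threshold gives sure screening and $\mathbb E|\widehat{\mathcal S}\setminus\mathcal S|=o(d)$. If $d\ge2k$, the ranking rule also has the sure screening property for these designs.*

*Proof.* By padding with zero rows, we may assume $n=\lceil(1+\epsilon)n_{\rm B}\rceil$. Let $x=0.2031\ldots$ be the maximizer in (2). Form $s=\lceil xn/k\rceil$ disjoint blocks of $m=\lfloor n/s\rfloor$ rows. In each block, give each column one entry $s^{-1/2}$ in a uniformly random position, independently. All other entries are zero. Note that $s\asymp L$ and $k/m\to x$.

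Use $I_i=(-1+\zeta,1-\zeta)$ for a small constant $\zeta>0$. For large $p$, $\Pr(|X_i^\top\eta|>\zeta)\le p^{-2}$. Since $G$ is entrywise nonnegative, an active variable can be lost only on this noise event. This proves sure screening.

Outside the noise event, an inactive $i$ survives only if $N_i=s\sum_{j\ne i}G_{ij}\beta_j$ is at least $(1-2\zeta)s$. Averaging over the design and $\beta$,
$$\mathbb Ex^{-N_i}\le\exp\Big(k\Big[\Big(1+\frac{1/x-1}m\Big)^s-1\Big]\Big)=e^{(1-x+o(1))s}.$$
Hence, for small $\zeta$,
$$\Pr\big(N_i\ge(1-2\zeta)s\big)\le e^{-s[(1-2\zeta)\log(1/x)-1+x-o(1)]}\le e^{-(1+\epsilon/2)L}.$$
The expected number of surviving inactive variables is therefore $o(d)$.

Two columns share at least $a$ rows with probability at most $(s/m)^a$. Taking a fixed integer $a>2/\theta$ shows that $\mu\le a/s\to0$ with probability tending to one. Also $\mathbb E\,k\mu_2^2=\mathcal O(k/n)\to0$. Markov's inequality now gives deterministic designs with all these properties.

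If $d\ge2k$, then $|\mathcal S|\le3d/4$ and $|\widehat{\mathcal S}\setminus\mathcal S|\le d/4$ with probability tending to one. In that case $\widehat{\mathcal S}\subset\widehat{\mathcal S}_d$. ∎

Next we treat normalized Gaussian designs. Part (a) below is the calculation of [8], [9] with a general $d$.

**Theorem 4 (Gaussian designs).** *Consider the model of Section II under (1), with $\sigma^2\log p\to0$. Let the columns of $X$ be independent and uniform on the sphere, and include $X$ in all probabilities.*

*(a) If $n\ge(1+\epsilon)n_{\rm G}$ for a fixed $\epsilon>0$, a common threshold gives sure screening and $\mathbb E|\widehat{\mathcal S}\setminus\mathcal S|=o(d)$.*

*(b) If $n/n_{\rm G}\to c\in(0,1)$, then with probability tending to one, at least $2d$ inactive variables have larger $|w_i|$ than some active variable.*

*Proof.* Let $U$ be a coordinate of a uniform unit vector, and let $Z_i=w_i-\beta_i$.

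(a) Put $n_1=(1+\epsilon)n_{\rm G}$. Since $\mathbb Ee^{\lambda U}\le e^{\lambda^2/(2n)}$, for $|\lambda|=\mathcal O(\log p)$ we have
$$\log\mathbb Ee^{\lambda Z_i}\le k\big(e^{\lambda^2/(2n_1)}-1\big)+\frac{\sigma^2\lambda^2}2=(1+o(1))\frac{k\lambda^2}{2n_1}.$$
Take $t=\sqrt L/(\sqrt L+\sqrt M)$. Chernoff's bound gives $\Pr(|Z_i|\ge t)=o(d/p)$ and $\Pr(1+Z_i\le t)=o(1/k)$, as required.

(b) Let $\omega=\sqrt{2k/n}$, fix $0<\zeta<1-\sqrt c$, and put $t=(1-\zeta)\omega\sqrt L$. Then $t/\omega\to\infty$ and, for large $p$, $1-t<(1-\zeta)\omega\sqrt M$. The density of $U$ is of order $\sqrt n\,(1-u^2)^{(n-3)/2}$. So if $\|v\|_2^2=(1+o(1))k$ and $a=\mathcal O(1)$, then
$$\Pr\big(X_i^\top v\in(a,a+\omega)\big)\ge\exp\big(-(1+o(1))(|a|/\omega+1)^2-\mathcal O(1)\big).\tag{8}$$

By Chebyshev's inequality, $\|y\|_2^2/k\to1$ in probability. Given $\mathcal S$ and $y$, the inactive correlations are independent. By (8), each exceeds $t$ with probability at least $e^{-(1-\zeta)L}$. Thus at least $2d$ of them do so, with probability tending to one.

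Now take a set $J$ of $\lceil k^{1-\zeta/2}\rceil$ active indices and let $v=y-\sum_{j\in J}X_j$. Again $\|v\|_2^2/k\to1$ in probability. Given $v$, the events $|1+X_i^\top v|\le t-\omega$, $i\in J$, are independent. By (8), each has probability at least $k^{-(1-\zeta)}$, so one of them occurs with probability tending to one. Finally,
$$\Pr\Big(\max_{i\in J}\Big|\sum_{j\in J\setminus\{i\}}G_{ij}\Big|>\omega\Big)\le2|J|e^{-k/|J|}\to0 .$$
Hence some active variable has $|w_i|\le t$. ∎

Markov's inequality extracts deterministic designs from Theorem 4(a). Combining the four theorems gives the following.

**Corollary 1.** *In the model of Section II, under (1) and $\sigma^2\log p\to0$, the least $n$ for which some design admits a $d$-sure threshold rule is $(1+o(1))n_*$. If $d\ge\max\{2k,p/k\}$, the least $n$ for sure screening by the ranking rule, among designs with $\mu\to0$ and $k\mu_2^2\to0$, is $(1+o(1))\kappa k\log(p/d)$.*

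### B. Discussion

For $d=1$, the designs above recover the support exactly, and the Bloom filter design wins once $\theta>0.5735\ldots$. For customary screened sizes such as $d=n$ or $d=n/\log p$, we have $L=(1-\theta+o(1))\log p$, and the transition moves to $\theta=0.3645\ldots$. The table gives the limiting values of $n/(k\log p)$ in this second case, with the optimum in bold.

| $\theta$ | Sufficient by [1, Theorem 4] | Gaussian design | Bloom filter design |
|---|---|---|---|
| 0.30 | 32 | **3.83** | 4.32 |
| 0.50 | 32 | 4.00 | **3.09** |
| 0.75 | 32 | 3.73 | **1.54** |
| 0.90 | 32 | 3.20 | **0.62** |

For larger $d$, the gap is more than a constant. At $d=p/\log p$, the Gaussian threshold is of order $k\log p$, while the optimum is $(\kappa+o(1))k\log\log p$.

This gain does not depend on the coefficients being exactly equal. If they lie in $[1,R]$ for a fixed $R$, the proof of Theorem 3 applies with $s=\lceil xn/(Rk)\rceil$ and shows that $(1+\epsilon)R^2n_{\rm B}$ samples suffice.

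## V. Conclusion

For equal coefficients, polynomial sparsity and negligible noise, we have determined the optimal sample size of thresholded correlation screening over all designs, including its leading constant. One of two designs is always optimal, and the choice depends only on $\log k/\log(p/d)$.

For the ranking rule, our lower bound requires $d\ge p/k$ and two coherence conditions. We have not shown that these can be removed. We also have not treated $p$ superpolynomial in $k$, or found the optimum when the noise is comparable to the interference.

## Appendix A: Proof of Lemma 1

Fix a feasible pair and put $\gamma_1=(\lambda-\xi)/3$. We first prove three bounds:
$$F(g)/N\ge1+\gamma_1g+\tfrac23|\gamma_1-\gamma|\,|g|\qquad(g\in\mathbb R),\tag{9}$$
$$F(g)/N\ge1+4\gamma g\qquad(g\le0),\tag{10}$$
$$F(g)/N\ge1\qquad(g\ge0).\tag{11}$$

**Step 1 (Proof of (9)).** Let $m=\lambda+\xi$, $\lambda_0=\sqrt{2NA_1}$ and $\xi_0=\sqrt{2NA_2}$. Then $\lambda_0+\xi_0=N$ and $\lambda_0-\xi_0=3\gamma$. By Cauchy–Schwarz,
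$$2cN=m-\frac{(\lambda-\lambda_0)^2}\lambda-\frac{(\xi-\xi_0)^2}\xi\le m(1-\rho^2),\qquad\rho=\frac{3|\gamma_1-\gamma|}m .$$
Thus $\rho<1$ and $m/(2c)\ge Ne^{\rho^2}$.

The integral formula for $\phi$ gives $F(g)=\frac m{2c}\mathbb Ee^{g\Theta}$, where $\Theta$ has the triangular density on $[-\xi,\lambda]$ with mode zero. We may write $\Theta=\lambda U_1-\xi U_2$, with $(U_1,U_2)$ uniform on $\{U_1,U_2\ge0,\ U_1+U_2\le1\}$. The ratio $W=(U_1-U_2)/(U_1+U_2)$ is uniform on $[-1,1]$ and independent of $U_1+U_2$, whose mean is $2/3$. Hence $\mathbb E[\Theta\mid W]=\gamma_1+mW/3$, and Jensen's inequality gives
$$\mathbb Ee^{g\Theta}\ge e^{\gamma_1g}\,\mathbb Ee^{mgW/3}.$$

For $t\in[0,\frac23]$, consider the law under which $(1+W)/2$ has density $au^{a-1}$ on $[0,1]$, where $a=(1+t)/(1-t)$. Under this law $W$ has mean $t$. Its relative entropy with respect to the uniform law is
$$\log\frac{1+t}{1-t}-\frac{2t}{1+t}=\int_0^t\frac{4u\,du}{(1-u)(1+u)^2}\le\frac94t^2,$$
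because the denominator is at least $25/27$. By the Gibbs variational inequality and symmetry, $\log\mathbb Ee^{xW}\ge t|x|-\frac94t^2$. Taking $t=2\rho/3$ gives
$$F(g)/N\ge\exp\big(\gamma_1g+\tfrac23|\gamma_1-\gamma|\,|g|\big),$$
which implies (9).

**Step 2 (Proof of (10)).** With $v=1/F(g)$, the definition of $F$ reads
$$1=\Big(\frac{A_1}\lambda+v\lambda\phi(\lambda g)\Big)+\Big(\frac{A_2}\xi+v\xi\phi(-\xi g)\Big).\tag{12}$$
For $u\ge0$, we have $\phi(u)\ge\frac12$ and $\phi(-u)\ge\int_0^1(1-t)^{1+u}dt=1/(2+u)$.

Let $g\le0$. By the AM–GM inequality, the second bracket is at least $\sqrt{2A_2v}$, and the first is at least
$$\frac{A_1}\lambda+\frac v{2/\lambda+|g|}\ge\sqrt{2A_1v}-\frac{A_1|g|}2 .$$
Hence $F(g)/N\ge(1+A_1|g|/2)^{-2}\ge1-A_1|g|$. Since $r_*<5/8$, we have $A_1\le4\gamma$, and (10) follows.

**Step 3 (Proof of (11)).** Define $V(z)=\inf_{t>0}\{1/t+t\phi(tz)\}$. For $g\ge0$ and $a=g/\sqrt v$, (12) gives
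$$\sqrt{F(g)}\ge\Gamma(a),\qquad\Gamma(a)=\sqrt{A_1}\,V(a\sqrt{A_1})+\sqrt{A_2}\,V(-a\sqrt{A_2}).$$

For $z>-1$, let $u=u(z)$ have the sign of $z$ and solve $ue^u-e^u+1=z^2$. This is a smooth increasing function of $z$. Put $J(z)=e^u-1$. For $z\ne0$, the infimum defining $V$ is attained at $t=u/z$, so $V(z)=J(z)/z$. Also $V(0)=J'(0)=\sqrt2$. Differentiation gives $J'(z)=2z/u$ and
$$J''(z)=\frac2u-\frac{4(u-1+e^{-u})}{u^3}=2\int_0^1(1-t)^2e^{-ut}\,dt .$$
This is decreasing in $z$. Therefore $J'$ is concave, and so is $V(z)=\int_0^1J'(tz)\,dt$ on $(-1,\infty)$.

Directly from the definition, $V(-z)\ge1/z$ for $z\ge1$. So for $a\ge A_2^{-1/2}$, with $z=a\sqrt{A_1}$,
$$\Gamma(a)\ge\sqrt{A_1}\Big(V(z)+\frac1z\Big)=\frac{\sqrt{A_1}\,e^u}{\sqrt{ue^u-e^u+1}}\ge\sqrt{\kappa A_1}\ge\sqrt N .$$
Here we used (2) with $x=e^{-u}$, and then $A_2\le r_*A_1$. Since $V(z)\to1$ as $z\downarrow-1$, the same bound holds for the left limit of $\Gamma$ at $A_2^{-1/2}$. On $[0,A_2^{-1/2})$, the function $\Gamma$ is concave with $\Gamma(0)=\sqrt N$. Hence $\Gamma\ge\sqrt N$ there too, which proves (11).

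**Step 4 (Choice of $h$).** Let $\Delta=\gamma_1/\gamma-1$. Define $h\ge0$ and $D$ by
$$h^2=\max\{0,\,1+\Delta/3\},\quad D=5h^2-4\qquad\text{if }\Delta\le0,$$
$$h^2=\min\{16,\,1+5\Delta/3\},\quad D=(h^2+4)/5\qquad\text{if }\Delta>0.$$
By (9)–(11), $F(g)/N\ge1+\gamma h^2g$ for $g\ge0$, and $F(g)/N\ge1+\gamma Dg$ for $g\le0$.

For $g\ge0$, the lemma follows from $h^2+\tilde h^2\ge2h\tilde h$. For $g\le0$, we need $D+\tilde D\le2h\tilde h$. We have
$$D\le2h-1-3(h-1)^2\quad(0\le h\le1),\qquad D\le2h-1-\tfrac13(h-1)^2\quad(1\le h\le4),$$
since these reduce to $h(h-1)\le0$ and $(h-1)(h-4)\le0$. Now
$$2h\tilde h=(2h-1)+(2\tilde h-1)+2(h-1)(\tilde h-1).$$
If the last term is nonnegative, we are done. Otherwise, say $h<1<\tilde h$. The last term is then at least $-3(h-1)^2-\frac13(\tilde h-1)^2$, and the claim follows again. ∎

## Appendix B: Proof of Lemma 2

Let $v_i=q\sum_{j\ne i}G_{ij}^2$, so that $\operatorname{Var}Z_i=(1-q)v_i$. We first find $T$ with $\max_{i\in T}v_i\to0$. In Theorem 2, the average of the $v_i$ is at most $k\mu_2^2\to0$, so Markov's inequality suffices.

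In Theorem 1, the false positive bound gives $\sum_i\Pr(Z_i\notin I_i)\le6pe^{-L}$. By sure screening and Cauchy–Schwarz,
$$q\sum_i\Pr(1+Z_i\in I_i)\le\mathbb E\big[|\mathcal S|\,\mathbf 1\{\mathcal S\not\subset\widehat{\mathcal S}\}\big]=o(k).$$
So there is a set $T$ of size $(1-o(1))p$ on which part 4 holds and $\Pr(1+Z_i\in I_i)\to0$ uniformly. It follows that $\Pr(t_i-1\le Z_i\le t_i)\to1$ uniformly on $T$.

Suppose $v_i$ stays bounded away from zero along a subsequence of indices in $T$. The standardized $Z_i$ are then sums of independent, uniformly bounded terms whose largest variance tends to zero. Their fourth moments are bounded. A subsequential limit is therefore infinitely divisible with variance one, and it has bounded support by the previous paragraph. But an infinitely divisible law with bounded support is a point mass [16]. This contradiction shows that $\max_{i\in T}v_i\to0$.

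Put $\delta=q+\max_{i\in T}v_i$. Let $H$ be the spectral part of $G_{T\times T}$ with eigenvalues at most $L^4/q$, and let $H'$ be the rest. Then
$$\operatorname{tr}H'\le qL^{-4}\|G_{T\times T}\|_F^2\le\delta p/L^4 .$$
Parts 1 and 2 follow, using $H\preceq G_{T\times T}$ and $H^2\preceq(G_{T\times T})^2$. Finally, $|H'_{ij}|\le(H'_{ii}+H'_{jj})/2$ gives $\sum_ie_i\le L^4\delta\operatorname{tr}H'\le\delta^2p$, which proves part 3. ∎

## Appendix C: Proof of Lemma 3

(a) The density of $Q_f$ with respect to the true law is
$$R_f=\prod_j\Big(1+f(j)\frac{\beta_j-q}{1-q}\Big).$$
On $(-1,L^4]$ we have $x^2=\mathcal O(L^4)\chi(x)$ and $(1+x)\log^2(1+x)=\mathcal O(\log L)\chi(x)$. Since $qL^4\to0$,
$$\mathbb E_{Q_f}\log R_f\le\operatorname{cost}(f)+\frac{q^2}{1-q}\sum_jf(j)^2=(1+o(1))\operatorname{cost}(f),$$
$$\operatorname{Var}_{Q_f}\log R_f\le4q\sum_j(1+f(j))\log^2(1+f(j))=\mathcal O(L\log L).$$
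As $\Lambda\asymp L$, Chebyshev's inequality gives $Q_f(R_f>e^\ell)=o(1)$. This proves (a).

(b) Let $\Phi$ be the matrix with rows $f_i$, $i\in B$, and put $C=\frac q{1-q}\Phi\Phi^\top$. By (4), $\Phi$ is the sum of two matrices:

- The first consists of rows of $H$, with the diagonal removed, multiplied by scalars of size $\mathcal O(L)$.
- The second is dominated entrywise by $L^4(H_{ij}^2)$, a symmetric matrix with row sums at most $L^4\delta/q$.

Hence $q\|\Phi\|=\mathcal O(L^5)$. Also $|f_i(j)|\le2L^4|H_{ij}|$, so
$$\|\Phi\|_F^2=\mathcal O(L^8p^2/k),\qquad\|C\|_F^2\le4q^2\|\Phi\|^2\|\Phi\|_F^2=\mathcal O(L^{18}p^2/k).$$
Call a pair $i\ne j$ in $B$ *exceptional* if one of $|f_i(j)|$, $|f_j(i)|$, $|C_{ij}|$ exceeds $0.01$. There are $\mathcal O(L^{18}p^2/k)$ such pairs.

Take $\omega_i=\beta_i/q$ for the statement about active indices, and $\omega_i=(1-\beta_i)/(1-q)$ for the statement about inactive ones. Set
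$$Y_i=\omega_iR_{f_i}\mathbf 1\{E_i,\ R_{f_i}\le e^\ell\},\qquad Y=\sum_{i\in B}Y_i .$$
Neither $R_{f_i}$ nor $E_i$ involves $\beta_i$, so $\mathbb EY_i\ge0.9-o(1)$. For $i\ne j$, independence gives
$$\mathbb EY_iY_j\le\mathbb E\,\omega_i\omega_jR_{f_i}R_{f_j}\le(1+|f_i(j)|)(1+|f_j(i)|)\,e^{C_{ij}}.$$
This is at most $e^{0.03}$ unless the pair is exceptional.

For an exceptional pair, the truncation of $R_{f_j}$ gives $\mathbb EY_iY_j\le e^\ell(1+L^4)$. Similarly, $\mathbb EY_i^2\le e^\ell/q$. Since $e^\ell\le k^{1-\epsilon/2}$ and $L\le\log p$, the exceptional and diagonal terms sum to $o(p^2)$. Thus $\mathbb EY^2\le(e^{0.03}+o(1))|B|^2$, and the Paley–Zygmund inequality yields
$$\Pr(Y\ge0.01\,\mathbb EY)\ge0.99^2\cdot0.81\,e^{-0.03}-o(1)>2/3 .$$
With the first choice of $\omega_i$, this event implies that $E_i$ occurs for an active index. With the second, $Y_i\le2e^\ell$, so it implies that $E_i$ occurs for $\Omega(pe^{-\ell})$ inactive indices. ∎
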